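\documentclass[manuscript,nonacm]{acmart}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\bu}{\boldsymbol{u}}

\begin{document}

\title{The Exact Deterministic Identification Capacity of the One-Dimensional
Diffusion Channel with Timed On-Off Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhao, Miszewski, Deppe and Pierobon showed that a diffusion-based Poisson channel
has deterministic identification capacity at least $1/4$ in the scale $n\log n$.
Their channel has real-valued doses, Poisson arrivals and no inter-symbol
interference. This paper determines the capacity of a family of channels that
contains theirs and needs none of these idealizations. The sender chooses the
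release times of at most $K$ on-off pulses per slot, and the receiver obtains one
count per slot. For every fixed $K$, every finite or infinite memory, and every
pulse-size law with positive mean and an exponential moment, the capacity is
$\frac12\min\{K,M\}$, where $M$ is an explicit function of the memory and of the
nonzero factorial cumulants of the pulse size. The strong converse holds. Poisson
pulses give $1/2$, whereas $A$ individually timed molecules per slot give $A/2$.
For binomial pulses with fixed mean and $n^{\gamma}$ trials, and memory at least
$K-1$, the capacity is $\frac12+(K-1)\max\{\frac12-\gamma,0\}$.
\end{abstract}

\maketitle

\section{Introduction}

In molecular communication (MC), a sender releases molecules into a fluid and a
receiver counts those that reach it. The counts are usually modeled as independent
Poisson variables \cite{jamali}. Many proposed uses, such as triggering the release
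of a drug, only ask the receiver to check whether one particular message was sent.
This is the identification problem of Ahlswede and Dueck \cite{AD}.

With deterministic identification (DI) and a continuous input, the number of
messages typically grows like $2^{Rn\log n}$ in the block length $n$. Salariseddigh
et al.\ proved that the capacity of the discrete-time Poisson channel (DTPC) in this
scale lies between $1/4$ and $3/2$ \cite{DTPC}. They obtained the same bounds for a
fixed amount of inter-symbol interference (ISI) \cite{ISI}. For memoryless channels
with finite output, Colomer et al.\ placed the capacity between a quarter and a half
of a Minkowski dimension \cite{dimension}. Building on galaxy codes \cite{galaxy},
they then found the exact value $1/2$ for the Gaussian channel \cite{gauss} and for
the Bernoulli and memoryless Poisson channels \cite{bernoulli}. The value $1/2$ also
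holds for Gaussian noise with memory \cite{HB}, and bounds are known for the inverse
Gaussian timing channel \cite{IG}.

Zhao et al.\ \cite{source} derived a DTPC from one-dimensional (1D) diffusion to an
absorbing receiver and proved the lower bound $1/4$ for it. They left ISI and the
converse open. By \cite{bernoulli}, the capacity of their channel is $1/2$, so
further progress on the capacity must come from weakening its assumptions. There are
three. Molecules from earlier slots are ignored. Arrivals are exactly Poisson. Doses
are real numbers: with on-off keying (OOK) or integer doses at fixed release times,
there are only exponentially many inputs and the capacity is zero.

In this paper, we remove all three assumptions. The sender uses OOK and chooses when
each pulse is released, while the receiver still obtains only one count per slot.
The channel of \cite{source} is a special case. Theorem~\ref{thm:main} gives the
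exact capacity for every memory and every pulse-size law with positive mean and an
exponential moment. With two or more pulses per slot, the Poisson law turns out to
be the unique worst case. The reason is that, for any other law, the fluctuations of
the counts reveal information about the release times that their means do not.
Theorem~\ref{thm:binomial} describes, for memory at least $K-1$, exactly how this
gain disappears as binomial pulses approach the Poisson limit. To our knowledge,
neither formula was known.

\textit{Outline}: Section~\ref{sec:model} defines the channel and states the two
theorems. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove them.
Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:end} discusses
their limits.

\section{System Model and Main Results}\label{sec:model}

The sender is at the origin, an absorbing receiver is at $L_R>0$, and the diffusion
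coefficient is $D$. We measure time in slots of duration $\tau$, so that slot $t$ is
the interval $(t-1,t]$. Molecules move independently, and their travel time has
distribution function
\[
 F(u)=\erfc\bigl(c/\sqrt u\bigr)\quad(u>0),\qquad F(u)=0\quad(u\le0),\qquad
 c\triangleq L_R/\sqrt{4D\tau}.
\]
The channel $\mathcal P$ has three stages.

\emph{Release.} In each slot $j\in[n]$ the sender has $K\ge1$ pulses. Each pulse is
either off, or is released at a time $j-\theta$ with $\theta\in[0,1]$; we then denote
it by $(j,\theta)$. The input alphabet is thus
$\mathcal X=([0,1]\cup\{\mathrm{off}\})^K$. The numbers of molecules in the pulses
are independent copies of a variable $Z$ with law $Q$ on $\mathbb N_0$. We assume
that $\E Z>0$ and that $\E e^{sZ}<\infty$ for some $s>0$. The mean release per slot
is at most $A\triangleq K\,\E Z$.

\emph{Diffusion.} Let $w\in\{1,2,\dots,\infty\}$ be the memory. A molecule of the
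pulse $(j,\theta)$ arrives in slot $j+\ell$ with probability
\[
 g_\ell(\theta)=F(\theta+\ell)-F(\theta+\ell-1),\qquad 0\le\ell<w,
\]
and is lost otherwise. We put $g_\ell=0$ for all other $\ell$. Hence $w=1$ means no
ISI, and $w=\infty$ is untruncated diffusion. Let $V_t$ be the number of arrivals in
slot $t$. Since $g_\ell(\theta)\le F(\ell+1)-F(\ell-1)$, every input satisfies
\begin{equation}\label{eq:load}
 \sum_{(j,\theta)}g_{t-j}(\theta)\le 2K\qquad\text{for all }t.
\end{equation}

\emph{Reception.} The output is $Y=(Y_1,\dots,Y_n)$. Under \emph{counting
reception}, $Y_t=V_t$. Under \emph{Poisson reception}, the $Y_t$ are conditionally
independent given $V$, with laws $\Poi(\beta V_t+d)$ for fixed $\beta>0$ and
$d\ge0$. All results hold for both receivers. We write $W^n_{\mathcal P}(\cdot|\bu)$
for the law of $Y$ under the input $\bu$.

To recover the channel of \cite{source}, take $Q=\Poi(A/K)$, $w=1$ and counting
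reception. The outputs are then independent Poisson variables whose means can be
chosen freely in $[0,A\tilde\lambda]$, where $\tilde\lambda=\erfc(L_R/\sqrt{4D\tau})$.
If the absorbing probability $\tilde\lambda_t$ increases with the slot index, the
available means lie between those of two such channels, so the capacity is the same.

\begin{definition}[DI code]
Let $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. An
$(n,N,\lambda_1,\lambda_2)$ DI code consists of codewords $\bu_i\in\mathcal X^n$ and
regions $\mathcal D_i\subset\mathbb N_0^n$, $i\in[N]$, such that
\[
 W^n_{\mathcal P}(\mathcal D_i^c|\bu_i)\le\lambda_1\quad\text{for all }i,\qquad
 W^n_{\mathcal P}(\mathcal D_j|\bu_i)\le\lambda_2\quad\text{for all }i\ne j.
\]
\end{definition}

Let $N^*_n$ be the largest possible $N$. Logarithms are natural and $\|\cdot\|$ is
the Euclidean norm. The DI capacity is
\[
 C^d_{ID}(\mathcal P)=\inf_{\lambda_1,\lambda_2>0}\ \liminf_{n\to\infty}
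 \frac{\log N^*_n}{n\log n}.
\]
The \emph{factorial cumulants} $\kappa_m$ of $Q$ are defined, for small $|x|$, by
$\log\E(1+x)^Z=\sum_{m\ge1}\kappa_mx^m/m!$. Thus $\kappa_1=\E Z$, and $Q$ is Poisson
exactly when $\kappa_m=0$ for all $m\ge2$. Define
\[
 M=M(Q,w)\triangleq\sum_{m\ge1:\ \kappa_m\ne0}\binom{m+w-2}{m-1}\in\{1,2,\dots,\infty\}.
\]
For $w=\infty$, the binomial coefficient is read as $1$ if $m=1$ and as $\infty$ if
$m\ge2$.

\begin{theorem}\label{thm:main}
Fix $K$, $w$ and $Q$ as above. For all $\lambda_1,\lambda_2>0$ with
$\lambda_1+\lambda_2<1$,
\[
 \lim_{n\to\infty}\frac{\log N^*_n}{n\log n}=C^d_{ID}(\mathcal P)
 =\frac12\min\{K,M(Q,w)\}.
\]
If $K\le M$ or $Q$ is Poisson, then
$\log N_n^*=C^d_{ID}(\mathcal P)\,n\log n+O(n)$.
\end{theorem}

\begin{corollary}\label{cor}
Under the same assumptions:
\begin{enumerate}
\item If $Z$ is bounded, the capacity is $K/2$ for every $w$. In particular, $A$
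individually timed molecules per slot ($Z=1$, $K=A$) give the capacity $A/2$.
\item If $K\ge2$, the capacity is $1/2$ for Poisson $Q$ and at least $1$ for every
other $Q$. If also $w=\infty$, it is $K/2$ for every other $Q$.
\item If $w<\infty$ and a pulse consists of a Poisson number of vesicles with $J$
molecules each, the capacity is $\frac12\min\{K,\binom{J+w-1}{w}\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (1), $\E(1+x)^Z$ is a nonconstant polynomial. It has a complex zero, so it is not
the exponential of a polynomial, and $M=\infty$. Part (2) follows from the definition
of $M$. In (3), $\log\E(1+x)^Z$ is a positive multiple of $(1+x)^J-1$. Hence
$M=\sum_{m=1}^J\binom{m+w-2}{m-1}=\binom{J+w-1}{w}$.
\end{proof}

The Poisson law is usually justified as the limit of many molecules that each take
part with small probability. By Corollary~\ref{cor}, the capacity is discontinuous in
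this limit when $K\ge2$. The second theorem resolves the jump.

\begin{theorem}\label{thm:binomial}
Fix $K$, a memory $w\ge K-1$ (possibly infinite), $a>0$, and
$\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. Let $Q=\Bin(H,a/H)$. Uniformly
in the integers $H\ge2a$,
\[
 \log N^*_n=\frac n2\log n+(K-1)\,n\log\Bigl(1+\frac{\sqrt n}{H}\Bigr)+O(n).
\]
In particular, if $H=n^{\gamma+o(1)}$ with $\gamma\ge0$, the capacity is
$\frac12+(K-1)\max\{\frac12-\gamma,0\}$.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

As in \cite{DTPC,source}, the code comes from a saturated sphere packing. Here the
packing is made in the space of joint factorial cumulants of the arrivals, and its
radius is constant. Describing sums of independent indicator vectors by power sums of
their parameters is a known technique \cite{DP,DKT}.

\subsection{Cumulants of the Arrivals}

By independence of pulses and molecules, for small $z_1,\dots,z_n$,
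\begin{equation}\label{eq:pgf}
 \log\E\prod_{t=1}^n(1+z_t)^{V_t}
 =\sum_{(j,\theta)}\sum_{m\ge1}\frac{\kappa_m}{m!}
 \Bigl(\sum_{t=1}^n g_{t-j}(\theta)z_t\Bigr)^m.
\end{equation}
A \emph{pattern} is a finitely supported sequence $\alpha=(\alpha_\ell)_{0\le\ell<w}$
of nonnegative integers with $\alpha_0\ge1$. Write $|\alpha|=\sum_\ell\alpha_\ell$ and
$\alpha!=\prod_\ell\alpha_\ell!$. Call $\alpha$ \emph{active} if
$\kappa_{|\alpha|}\neq0$. There are $\binom{m+w-2}{m-1}$ patterns with $|\alpha|=m$,
so there are exactly $M$ active patterns.

Each monomial that occurs in \eqref{eq:pgf} has the form
$\prod_\ell z_{t+\ell}^{\alpha_\ell}$ for a unique slot $t$ and a unique active
pattern $\alpha$. Its coefficient is
\begin{equation}\label{eq:gamma}
 \Gamma_{t,\alpha}=\frac{\kappa_{|\alpha|}}{\alpha!}
 \sum_{(j,\theta):\,j\le t}\ \prod_\ell g_{t-j+\ell}(\theta)^{\alpha_\ell}.
\end{equation}
Later slots do not contribute, because $\alpha_0\ge1$. A pulse of slot $t$ itself
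contributes $\kappa_{|\alpha|}\varphi_\alpha(\theta)$, where
$\varphi_\alpha\triangleq\frac1{\alpha!}\prod_\ell g_\ell^{\alpha_\ell}$.

\begin{lemma}\label{lem:independent}
Let $\alpha^1,\dots,\alpha^r$ be distinct patterns. There is a closed cube
$\Theta\subset(0,1)^r$ on which the map
\[
 \Phi(\theta_1,\dots,\theta_r)=\Bigl(\sum_{k=1}^r\varphi_{\alpha^i}(\theta_k)\Bigr)_{i\in[r]}
\]
is injective and has an image of positive volume.
\end{lemma}

\begin{proof}
We first show that the functions $F_\ell(\theta)=F(\theta+\ell)$, $\ell\ge0$, are
algebraically independent on $(0,1)$. Extend $F$ holomorphically from $(0,\infty)$ to
the plane cut along the closed negative imaginary axis. All $F_\ell$ are then
holomorphic on the connected open set
$\Omega=\mathbb C\setminus\{-\ell-\mathrm iy:\ell\in\mathbb N_0,\ y\ge0\}$.

Suppose that $k$ is minimal such that $F_0,\dots,F_k$ are dependent. Then
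$\sum_{i=0}^pa_iF_k^i=0$ on $\Omega$, where the $a_i$ are polynomials in
$F_0,\dots,F_{k-1}$. By minimality we may take $p\ge1$ and $a_p\not\equiv0$. The
$a_i$ are holomorphic near $-k$, so $a_p$ vanishes there to at most finite order.
The bound $|F_k|\le1+\max_i|a_i/a_p|$ for the roots of a polynomial shows that
$|F_k(-k-\varepsilon)|$ grows at most like a power of $1/\varepsilon$ as
$\varepsilon\downarrow0$. This contradicts
\[
 F_k(-k-\varepsilon)=\erfc\bigl(-\mathrm ic/\sqrt\varepsilon\bigr)
 =1+\frac{2\mathrm i}{\sqrt\pi}\int_0^{c/\sqrt\varepsilon}e^{y^2}\,dy .
\]

On $(0,1)$ we have $g_0=F_0$ and $g_\ell=F_\ell-F_{\ell-1}$ for $1\le\ell<w$, so
these functions are algebraically independent too. Therefore
$1,\varphi_{\alpha^1},\dots,\varphi_{\alpha^r}$ are linearly independent, and so are
the derivatives $\varphi'_{\alpha^i}$. The vectors $(\varphi'_{\alpha^i}(\theta))_i$,
$\theta\in(0,1)$, thus span $\R^r$. Choosing a basis among them gives a point at
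which the Jacobian of $\Phi$ is invertible. The inverse function theorem completes
the proof.
\end{proof}

\subsection{Statistics Used by the Decoder}

Fix distinct active patterns $\alpha^1,\dots,\alpha^r$. Choose $h$ and $m$ such that
they are all supported in $\{0,\dots,h-1\}$ and satisfy $|\alpha^i|\le m$. Put
$n'=n-h+1$ and $\Gamma(\bu)=(\Gamma_{t,\alpha^i})_{t\in[n'],\,i\in[r]}$. The decoder
computes the vector $T$ of all products
\[
 T_{t,\omega}=\prod_{\ell=0}^{h-1}Y_{t+\ell}^{\omega_\ell},\qquad
 t\in[n'],\quad\omega\in\mathbb N_0^h,\quad1\le|\omega|\le m .
\]
This vector has $O(n)$ coordinates. Let $\mu(\bu)$ be its mean under the input $\bu$.

\begin{lemma}\label{lem:stat}
There is a constant $\sigma\ge1$ such that, for all $n\ge h$, all inputs $\bu,\bu'$
and all real vectors $x$,
\[
 \text{(a) } 0\le\mu_{t,\omega}(\bu)\le\sigma,\qquad
 \text{(b) } \Var_{\bu}\langle x,T\rangle\le\sigma^2\|x\|^2,\qquad
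 \text{(c) } \|\Gamma(\bu)-\Gamma(\bu')\|\le\sigma\|\mu(\bu)-\mu(\bu')\| .
\]
The constant depends on $Q$ only through upper bounds on finitely many moments of $Z$.
\end{lemma}

\begin{proof}
Give each molecule a mark, which is the count it causes if it arrives. The mark is
$1$ under counting reception and an independent $\Poi(\beta)$ variable under Poisson
reception. Then $Y=\sum_iX^i$ is a sum of independent vectors in $\mathbb N_0^n$.
There is one for each pulse and, under Poisson reception, one for the $\Poi(d)$
background of each slot. Let $|X^i|$ be the sum of the entries of $X^i$.

If $X^i$ belongs to the pulse $(j,\theta)$ and $\Xi$ is the sum of the marks in that
pulse, then
$\E[X^i_t|X^i|^k]\le\E[X^i_t\,\Xi^k]=g_{t-j}(\theta)\,\E\,\Xi^{k+1}$.
By \eqref{eq:load}, there are constants $C_k$ with
\begin{equation}\label{eq:cluster}
 \sum_i\E\bigl[X^i_t\,|X^i|^k\bigr]\le C_k\qquad\text{for all $t$ and all integers }k\ge0 .
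\end{equation}

(a) Expanding the power and using independence gives
$\E Y_t^k\le\sum_\pi\prod_{S\in\pi}\sum_i\E(X_t^i)^{|S|}$, where $\pi$ runs over the
partitions of $[k]$. This is bounded by \eqref{eq:cluster}. H\"older's inequality then
bounds the mixed moments.

(b) There are boundedly many $\omega$, so it suffices to treat
$f(Y)=\sum_tx_tT_{t,\omega}$ for one of them. The Efron--Stein inequality
\cite[Theorem 3.1]{BLM} states that $\Var f\le\sum_i\E(f-f_i)^2$ whenever $f_i$ does
not depend on the $i$-th independent variable. We take $f_i=f(Y-X^i)$.

Write $U_t(y)=y_t+\dots+y_{t+h-1}$. Removing $X^i$ changes $T_{t,\omega}$ only if
$U_t(X^i)\ge1$, which holds for at most $h|X^i|$ values of $t$. In that case the
change is at most
\[
 U_t(Y)^m\le|X^i|^m\bigl(1+U_t(Y-X^i)\bigr)^m .
\]
Apply the Cauchy--Schwarz inequality, the independence of $X^i$ and $Y-X^i$, and
$U_t(Y-X^i)\le U_t(Y)$. This gives
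\[
 \Var f\le h\sum_tx_t^2\;\E\bigl(1+U_t(Y)\bigr)^{2m}
 \sum_i\E\bigl[U_t(X^i)\,|X^i|^{2m+1}\bigr].
\]
The factor of $x_t^2$ is bounded, by the proof of (a) and by \eqref{eq:cluster}.

(c) As a coefficient of the left side of \eqref{eq:pgf}, $\Gamma_{t,\alpha^i}$ is a
universal polynomial in the mixed moments of $V_t,\dots,V_{t+h-1}$ of degree at most
$m$. These moments are fixed affine functions of $(\mu_{t,\omega})_\omega$. This is
trivial for counting reception. For Poisson reception it follows from
\[
 \E\prod_\ell(Y_{t+\ell})_{\omega_\ell}=\E\prod_\ell(\beta V_{t+\ell}+d)^{\omega_\ell},
\]
where $(y)_k$ is the falling factorial. A polynomial is Lipschitz on the bounded box
given by (a). Squaring and summing over $t$ and $i$ proves (c).
\end{proof}

\subsection{From a Packing to a DI Code}

The next lemma extracts a DI code from an arbitrary packing. Its decoder makes one
projection test for each layer of spheres, an idea due to \cite{galaxy,gauss,bernoulli}.
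We obtain the layers by random ball carving \cite{CCGGP} and by Behrend's device of
keeping the most popular norm \cite{behrend}.

\begin{lemma}\label{lem:extract}
Let $0<\lambda<1$, $r_0=128/\sqrt\lambda$ and $L\in\mathbb N$. Let
$\mathcal V\subset\R^q$ be a finite set whose pairwise distances lie in
$[r_0,8^Lr_0]$. For $v\in\mathcal V$, let $P_v$ be a law on $\R^q$ with mean $v$ and
variance at most $1$ in every unit direction. Then there are
$\mathcal V'\subset\mathcal V$ with $|\mathcal V'|\ge4^{-q}2^{-L^2-7L}|\mathcal V|$ and
sets $\mathcal E_v\subset\R^q$ such that $P_v(\mathcal E_v^c)\le\lambda$ and
$P_{v'}(\mathcal E_v)\le\lambda$ for all distinct $v,v'\in\mathcal V'$.
\end{lemma}

\begin{proof}
Put $\rho_k=8^kr_0$ and $b_k=4^kr_0$. Independently for each $1\le k<L$, draw an
infinite sequence of independent uniform points from a ball that contains the
$\rho_k$-neighborhood of $\mathcal V$. Let $c_k(v)$ be the first of them within
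distance $\rho_k$ of $v$. Let $c_L(v)$ be one fixed point of $\mathcal V$, the same
for all $v$.

Keep $v$ if $\|v-c_k(v)\|\le\rho_k-b_k$ for all $k<L$. Since $c_k(v)$ is uniform in
the ball of radius $\rho_k$ around $v$, this has probability
$\prod_{k<L}(1-2^{-k})^q\ge4^{-q}$. Fix an outcome that keeps at least
$4^{-q}|\mathcal V|$ points. Kept points satisfy
\begin{equation}\label{eq:gap}
 c_k(v)\ne c_k(v')\quad\Longrightarrow\quad\|v-v'\|\ge b_k .
\end{equation}
Indeed, if $c_k(v)$ was drawn before $c_k(v')$, it is at distance more than $\rho_k$
from $v'$ and at most $\rho_k-b_k$ from $v$.

For each $k\in[L]$, divide $[0,\rho_k^2]$ into $32\cdot4^k\le4^{k+3}$ intervals of
length $b_{k-1}^2/2$. Classify the kept points by the intervals that contain the
numbers $\|v-c_k(v)\|^2$. There are at most $2^{L^2+7L}$ classes. Let $\mathcal V'$ be
a largest one, and set
\[
 \mathcal E_v=\bigl\{y:\langle y-v,\,v-c_k(v)\rangle\ge-b_{k-1}^2/8
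 \text{ for all }k\in[L]\bigr\}.
\]
By Chebyshev's inequality, under any of the laws the $k$-th statistic deviates from
its mean by $b_{k-1}^2/8$ or more with probability at most
$64\rho_k^2/b_{k-1}^4=4^{-k}\lambda$. Summing over $k$ bounds the Type I error.

For the Type II error, let $k$ be minimal with $c_k(v)=c_k(v')=:o$. Then
$\|v-v'\|\ge b_{k-1}$, by \eqref{eq:gap} if $k>1$ and by hypothesis if $k=1$. Under
$P_{v'}$, the $k$-th statistic has mean
\[
 \langle v'-v,v-o\rangle
 =\tfrac12\bigl(\|v'-o\|^2-\|v-o\|^2-\|v-v'\|^2\bigr)\le-b_{k-1}^2/4 .
\]
Acceptance thus requires a deviation of at least $b_{k-1}^2/8$.
\end{proof}

\subsection{Achievability}

\begin{proposition}\label{prop:ach}
For any $r\le K$ distinct active patterns $\alpha^1,\dots,\alpha^r$,
\[
 \log N^*_n\ge n'\sum_{i=1}^r\log\bigl(|\kappa_{|\alpha^i|}|\sqrt n\bigr)-O(n).
\]
For given patterns, the implied constant depends on $Q$ only through upper bounds on
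finitely many moments of $Z$.
\end{proposition}

\begin{proof}
In each slot $t\in[n']$, use $r$ pulses whose offset vector $\theta^{(t)}$ lies in the
cube $\Theta$ of Lemma~\ref{lem:independent}. Switch all other pulses off. By
\eqref{eq:gamma},
\[
 (\Gamma_{t,\alpha^i})_{i\in[r]}
 =\operatorname{diag}(\kappa_{|\alpha^i|})\,\Phi(\theta^{(t)})
 +\bigl(\text{a continuous function of }\theta^{(1)},\dots,\theta^{(t-1)}\bigr).
\]
Since $\Phi$ is injective, the first $t-1$ blocks of $\Gamma$ determine
$\theta^{(1)},\dots,\theta^{(t-1)}$. Given these blocks, block $t$ ranges over a
translate of $\operatorname{diag}(\kappa_{|\alpha^i|})\Phi(\Theta)$. By Fubini's
theorem, the compact set $\mathcal S\subset\R^{rn'}$ of all resulting vectors $\Gamma$
has volume
\[
 \operatorname{Vol}\mathcal S
 =\Bigl(\operatorname{Vol}\Phi(\Theta)\prod_{i=1}^r|\kappa_{|\alpha^i|}|\Bigr)^{n'} .
\]

Let $\lambda=\min\{\lambda_1,\lambda_2\}$ and $r_0=128/\sqrt\lambda$. Take a maximal
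subset of $\mathcal S$ with pairwise distances at least $\sigma^2r_0$. The balls of
that radius around its points cover $\mathcal S$. The unit ball in $\R^k$ has volume
at most $(2\pi e/k)^{k/2}$, so the subset has at least
\[
 \operatorname{Vol}\mathcal S\cdot\Bigl(\frac{rn'}{2\pi e\,\sigma^4r_0^2}\Bigr)^{rn'/2}
\]
points. For the corresponding inputs, the vectors $\mu(\bu)/\sigma$ have pairwise
distances at least $r_0$ by Lemma~\ref{lem:stat}(c), and $O(\sqrt n)$ by (a). By (b),
Lemma~\ref{lem:extract} applies to the laws of $T/\sigma$, with $q=O(n)$ and
$L=O(\log n)$. It keeps a fraction $e^{-O(n)}$ of the inputs, and the events
$\{T/\sigma\in\mathcal E_v\}$ are decoding regions for them.
\end{proof}

Taking $r=\min\{K,M\}$ gives $\log N_n^*\ge\frac r2\,n\log n-O(n)$.

\subsection{Converse}

Put $\delta=1-\lambda_1-\lambda_2$. The output laws of two distinct codewords have
total variation distance $\TV\ge\delta$. By data processing, so do their laws of $V$.
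As in \cite{dimension}, we therefore cover the inputs by cells that each hold at most
one codeword. We use $\TV^2\le1-\mathrm{BC}^2\le2(1-\mathrm{BC})$, where $\mathrm{BC}$
is the Bhattacharyya coefficient, which is multiplicative for product laws.

The \emph{fate} of a molecule is its delay $\ell$, or the symbol ``lost''. Describe
pulse $i$ by the unit vector $\xi_i$ of the square roots of its fate probabilities.
An off pulse loses all its molecules. Reveal the size of each pulse and the fate of
each molecule. For two inputs, pulse $i$ then has Bhattacharyya coefficient
\[
 \E\langle\xi_i,\xi_i'\rangle^Z\ge1-\kappa_1\bigl(1-\langle\xi_i,\xi_i'\rangle\bigr)
 =1-\tfrac{\kappa_1}2\|\xi_i-\xi_i'\|^2 .
\]
Consequently, for arbitrary fate probabilities,
\begin{equation}\label{eq:genie}
 \TV(V,V')^2\le\kappa_1\sum_i\|\xi_i-\xi'_i\|^2 .
\end{equation}
The travel time has density $F'(u)=c\pi^{-1/2}u^{-3/2}e^{-c^2/u}$ for $u>0$. Its
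square root is smooth on $\R$, and $I\triangleq\|(\sqrt{F'})'\|_{L^2(\R)}$ is finite.
The fate is a function of the arrival time. So for two pulses of the same slot, data
processing for the Hellinger distance gives
\begin{equation}\label{eq:shift}
 \|\xi(\theta)-\xi(\theta')\|
 \le\bigl\|\sqrt{F'(\cdot+\theta)}-\sqrt{F'(\cdot+\theta')}\bigr\|_{L^2}
 \le I|\theta-\theta'| .
\end{equation}

\emph{The bound $K/2$.} Divide $[0,1]$ into $\lceil1/\varepsilon\rceil$ equal
intervals. An \emph{$\varepsilon$-cell} specifies, for each of the $Kn$ pulses, either
``off'' or one interval. There are at most $(2+1/\varepsilon)^{Kn}$ such cells. For
$\varepsilon=\delta/(2I\sqrt{\kappa_1Kn})$, \eqref{eq:genie} and \eqref{eq:shift} give
$\TV\le\delta/2$ within each cell. Hence $\log N_n^*\le\frac K2n\log n+O(n)$.

\emph{Poisson pulses.} By \eqref{eq:pgf} and \eqref{eq:load}, the $V_t$ are
independent Poisson variables with means in $[0,2K\kappa_1]$. For two inputs, let
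$s,s'\in\R^n$ be the vectors of square roots of these means. Then
$\mathrm{BC}=e^{-\|s-s'\|^2/2}$, so $\TV\le\|s-s'\|$. Cubes of side
$\delta/(2\sqrt n)$ give $\log N_n^*\le\frac12n\log n+O(n)$.

\emph{The bound $M/2$.} It remains to treat non-Poisson $Q$ with $M<K$. In this case
$w<\infty$. We use two standard facts.
\begin{itemize}
\item If $\Psi$ is a polynomial map from a semialgebraic set $\mathcal G$ to $\R^k$,
there is a semialgebraic $\mathcal G^*\subset\mathcal G$ of dimension at most $k$ with
$\Psi(\mathcal G^*)=\Psi(\mathcal G)$ (definable choice and invariance of dimension
\cite[Chapters 4 and 6]{vdD}).
\item A bounded semialgebraic set of dimension at most $k$ can be covered by
$O(\varepsilon^{-k})$ sets of diameter at most $\varepsilon$, as $\varepsilon\to0$
\cite[Chapter 5]{YC}.
\end{itemize}
Fix $B$ and group the slots into $\lceil n/B\rceil$ blocks of length $B$, padding the
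last block with off pulses. The input of one block is a point of the set $\mathcal G$
of all $KB$-tuples of nonnegative unit vectors in $\R^{w+1}$. Its molecules arrive
within $B+w-1$ slots. Formula \eqref{eq:pgf} holds for arbitrary fate probabilities.
It shows that the law of the arrivals from this block is determined by
$k=M(B+w-1)$ coefficients, which form a polynomial map $\Psi:\mathcal G\to\R^k$.

Replace each block of each codeword by a point of $\mathcal G^*$ with the same image
under $\Psi$. This point need not correspond to actual release times. The law of $V$
is nevertheless unchanged, since the blocks contribute independently. Cover
$\mathcal G^*$ by $C_B\varepsilon^{-k}$ sets of diameter at most
$\varepsilon=\delta/(2\sqrt{\kappa_1n})$. If two codewords use the same set in every
block, then \eqref{eq:genie} gives $\TV\le\delta/2$, which is impossible. Thus
$N_n^*\le(C_B\varepsilon^{-k})^{\lceil n/B\rceil}$, and
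\[
 \limsup_{n\to\infty}\frac{\log N_n^*}{n\log n}\le\frac{M(B+w-1)}{2B}.
\]
Letting $B\to\infty$ finishes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem \ref{thm:binomial}}\label{sec:proof2}

\subsection{Achievability}

For $Q=\Bin(H,a/H)$ we have $\kappa_1=a$ and $\kappa_2=-a^2/H$. The $k$-th factorial
moment of $Z$ is at most $a^k$, so Proposition~\ref{prop:ach} is uniform in $H$. The
pattern with $|\alpha|=1$ alone gives $\log N_n^*\ge\frac n2\log n-O(n)$. There are
$w\ge K-1$ patterns with $|\alpha|=2$. If $H\le\sqrt n$, we add $K-1$ of them and get
\[
 \log N_n^*\ge\frac n2\log n+(K-1)\,n\log\frac{\sqrt n}H-O(n).
\]
Since $1+x\le2\max\{1,x\}$, these two bounds give the lower bound of the theorem.

\subsection{Converse}

The bound \eqref{eq:genie} is too weak here. We need to show that a change of the
input that preserves the mean counts is attenuated by a factor of order $1/H$.

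Let $p=(p_{i,t})$ be a nonnegative array, indexed by pulses $i$ and slots $t\in[n]$,
with $\sum_tp_{i,t}\le1$. Put $\eta=a/H\le\frac12$. Pulse $i$ consists of $H$
independent trials. Each lands in slot $t$ with probability $\eta p_{i,t}$, and nowhere
otherwise. Let $V$ be the vector of counts and put $\nu_t=\sum_ip_{i,t}$. Our channel
has $p_{i,t}=g_{t-j}(\theta)$ if pulse $i$ is $(j,\theta)$, and $p_{i,t}=0$ if it is
off. Square roots of arrays are taken entrywise.

\begin{lemma}\label{lem:tv}
For any two such arrays $p$ and $p'$,
\[
 \TV(V,V')\le\pi\sqrt{a/2}\;\bigl\|\sqrt\nu-\sqrt{\nu'}\bigr\|
 +\frac{2\pi a}{H}\,\bigl\|\sqrt p-\sqrt{p'}\bigr\| .
\]
\end{lemma}

\begin{proof}
Let $f$ be the indicator of a set of count vectors, and write
$\nabla_tf(v)=f(v+e_t)-f(v)$. We first work with a single array $p$. Let $V^i$ be $V$
without one trial of pulse $i$. For $i\ne j$, let $V^{ij}$ be $V$ without one trial of
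pulse $i$ and one of pulse $j$. Define
\[
 G_{i,t}=\E\nabla_tf(V^i),\qquad G^{ij}_{st}=\E\nabla_s\nabla_tf(V^{ij}).
\]
The second quantity is symmetric in $i,j$ and in $s,t$.

The Hoeffding decomposition \cite{ES} writes $f(V)$ as a sum of orthogonal components
indexed by sets of trials. Their variances add up to $\Var f(V)\le\frac14$. Let $\chi$
be the centered indicator vector of the slot in which a given trial of pulse $i$
lands. By the Cauchy--Schwarz inequality, its covariance matrix satisfies
\[
 \eta\operatorname{diag}(p_i)-\eta^2p_ip_i^{\mathsf T}\succeq\tfrac\eta2\operatorname{diag}(p_i).
\]
The component of this trial is $\sum_tG_{i,t}\chi_t$, with variance at least
$\frac\eta2\sum_tp_{i,t}G_{i,t}^2$. Its joint component with a trial of pulse $j$,
whose centered indicator vector is $\chi'$, is $\sum_{s,t}G^{ij}_{st}\chi_s\chi'_t$.
This has variance at least $\frac{\eta^2}4\sum_{s,t}p_{i,s}p_{j,t}(G^{ij}_{st})^2$.
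There are $H$ trials per pulse and $H^2$ pairs of trials per unordered pair of pulses.
Therefore
\begin{equation}\label{eq:bessel}
 \sum_{i,t}p_{i,t}G_{i,t}^2\le\frac1{2a},\qquad
 \sum_{i\ne j}\sum_{s,t}p_{i,s}p_{j,t}(G^{ij}_{st})^2\le\frac2{a^2},
\end{equation}
where the second sum is over ordered pairs.

Conditioning on one trial of pulse $j$ gives
$G_{i,t}=\E\nabla_tf(V^{ij})+\eta\sum_sp_{j,s}G^{ij}_{st}$. Exchange $i$ and $j$,
subtract, and apply the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:diff}
 (G_{i,t}-G_{j,t})^2\le2\eta^2\sum_s(p_{i,s}+p_{j,s})(G^{ij}_{st})^2 .
\end{equation}
From now on we omit slots with $\nu_t=0$, and put
$\bar G_t=\nu_t^{-1}\sum_ip_{i,t}G_{i,t}$. Jensen's inequality and \eqref{eq:bessel}
give $\sum_t\nu_t\bar G_t^2\le1/(2a)$. Moreover,
\begin{align*}
 \sum_{i,t}p_{i,t}(G_{i,t}-\bar G_t)^2
 &=\sum_t\sum_{i\ne j}\frac{p_{i,t}p_{j,t}}{2\nu_t}(G_{i,t}-G_{j,t})^2\\
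 &\overset{(a)}\le\eta^2\sum_{i\ne j}\sum_{s,t}(p_{i,s}p_{j,t}+p_{j,s}p_{i,t})(G^{ij}_{st})^2
 \overset{(b)}\le\frac4{H^2}.
\end{align*}
Step $(a)$ uses \eqref{eq:diff} and $p_{i,t},p_{j,t}\le\nu_t$, and step $(b)$ uses
\eqref{eq:bessel}.

Now apply these bounds to the array $p(x)=(1-x)p+xp'$ for $0<x<1$. A dot denotes the
derivative in $x$. Entries with $p_{i,t}(x)=0$ have $\dot p_{i,t}=0$ and can be
omitted. The expectation of $f(V)$ is affine in the law of each trial, so
\[
 \frac{d}{dx}\E f(V)=a\sum_{i,t}\dot p_{i,t}G_{i,t}
 =a\sum_t\dot\nu_t\bar G_t+a\sum_{i,t}\dot p_{i,t}(G_{i,t}-\bar G_t).
\]
By the Cauchy--Schwarz inequality,
\[
 \Bigl|\frac{d}{dx}\E f(V)\Bigr|
 \le\sqrt{\frac a2}\Bigl(\sum_t\frac{\dot\nu_t^2}{\nu_t(x)}\Bigr)^{1/2}
 +\frac{2a}H\Bigl(\sum_{i,t}\frac{\dot p_{i,t}^2}{p_{i,t}(x)}\Bigr)^{1/2}.
\]
For $y,y'\ge0$, not both zero, the same inequality gives
$(\sqrt y+\sqrt{y'})^2\le\frac{(1-x)y+xy'}{x(1-x)}$, and hence
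\[
 \frac{(y-y')^2}{(1-x)y+xy'}\le\frac{(\sqrt y-\sqrt{y'})^2}{x(1-x)} .
\]
Insert this in both sums and integrate, using $\int_0^1(x(1-x))^{-1/2}dx=\pi$. Taking
the supremum over $f$ proves the lemma.
\end{proof}

Divide the inputs into $\varepsilon$-cells, where
\[
 \varepsilon=\min\Bigl\{1,\frac{\delta H}{4\pi aI\sqrt{Kn}}\Bigr\},\qquad
 \Lambda\triangleq I\varepsilon\sqrt{Kn}=O\bigl(\min\{H,\sqrt n\}\bigr).
\]
Two inputs in the same cell satisfy
\[
 \|\sqrt\nu-\sqrt{\nu'}\|\le\|\sqrt p-\sqrt{p'}\|\le\Lambda .
\]
The first step is the reverse triangle inequality in each slot, and the second is
\eqref{eq:shift}. Since $2\pi a\Lambda/H\le\delta/2$, Lemma~\ref{lem:tv} shows that
distinct codewords in one cell satisfy
$\|\sqrt\nu-\sqrt{\nu'}\|\ge\delta'\triangleq\delta/(\pi\sqrt{2a})$. Comparing volumes
of balls in $\R^n$, a cell holds at most $(1+2\Lambda/\delta')^n$ codewords. Hence
\begin{align*}
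 \log N_n^*&\le Kn\log(2+1/\varepsilon)+n\log(1+2\Lambda/\delta')\\
 &\le Kn\log\bigl(1+\sqrt n/H\bigr)+n\log\min\{H,\sqrt n\}+O(n).
\end{align*}
Finally, $(1+\sqrt n/H)\min\{H,\sqrt n\}\le2\sqrt n$. This gives the upper bound and
finishes the proof of Theorem~\ref{thm:binomial}.

\section{Numerical Results}\label{sec:num}

The values in this section are evaluations of the theorems, not simulations.
Table~\ref{tab} lists capacities for $K=10$. Its first entry is the channel of
\cite{source}. The middle rows show that ISI can raise the capacity, because it
creates correlations between slots that depend on the release times.

\begin{table}[h]
\caption{DI capacity with $K=10$ pulses per slot.}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
\textbf{Pulse size} & $w=1$ & $w=2$ & $w=3$ & $w=5$ & $w=\infty$\\
\hline
Poisson & 0.5 & 0.5 & 0.5 & 0.5 & 0.5\\
Poisson number of vesicles, $J=2$ & 1 & 1.5 & 2 & 3 & 5\\
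Poisson number of vesicles, $J=3$ & 1.5 & 3 & 5 & 5 & 5\\
Fixed number of molecules & 5 & 5 & 5 & 5 & 5\\
\hline
\end{tabular}
\end{table}

For $K=10$, $w=\infty$ and binomial pulses with $H=n^{\gamma+o(1)}$, the exponents
$\gamma=0$, $0.1$, $0.25$, $0.4$ and $0.5$ give the capacities $5$, $4.1$, $2.75$,
$1.4$ and $0.5$.

\section{Discussion and Conclusion}\label{sec:end}

The lower bound $1/4$ of \cite{source} has been replaced by an exact formula for a
family of 1D diffusion channels with timed OOK pulses, including those with whole
molecules and untruncated ISI. For $K\ge2$ and $w\ge K-1$, the Poisson model predicts
the correct capacity for binomial pulses with fixed mean and $n^{\gamma}$ trials
exactly when $\gamma\ge1/2$. Below this threshold it underestimates the capacity, by a
factor of up to $K$.

The results are asymptotic in $n$ for fixed $K$ and fixed error probabilities. The
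constants in the $O(n)$ terms depend on $K$, $D$ and $L_R$ and may be large, so we
claim no gain at short block lengths. The model assumes real-valued release times and
a receiver synchronized to the slots, and the codes are not explicit. Open problems
include efficient constructions, the case in which $K$ grows with $n$, and
Theorem~\ref{thm:binomial} for $w<K-1$.

\begin{thebibliography}{99}
\bibitem{AD} R.~Ahlswede and G.~Dueck. Identification via channels. \emph{IEEE Trans.
Inf. Theory} 35 (1989), 15--29.
\bibitem{behrend} F.~A. Behrend. On sets of integers which contain no three terms in
arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA} 32 (1946), 331--332.
\bibitem{galaxy} H.~Boche, C.~Deppe, S.~Mahmoodi and G.~Omidi. Galaxy codes: advancing
achievability for deterministic identification via Gaussian channels.
arXiv:2501.12548, 2025.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration
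Inequalities}. Oxford University Press, 2013.
\bibitem{CCGGP} M.~Charikar, C.~Chekuri, A.~Goel, S.~Guha and S.~Plotkin.
Approximating a finite metric by a small number of tree metrics. \emph{Proc. FOCS},
1998.
\bibitem{dimension} P.~Colomer, C.~Deppe, H.~Boche and A.~Winter. Deterministic
identification over channels with finite output: a dimensional perspective on
superlinear rates. \emph{IEEE Trans. Inf. Theory}, 2025. arXiv:2402.09117.
\bibitem{gauss} P.~Colomer, C.~Deppe, H.~Boche and A.~Winter. Optimal codes for
deterministic identification over Gaussian channels: closing the capacity gap.
arXiv:2604.11782, 2026.
\bibitem{bernoulli} P.~Colomer, C.~Deppe, H.~Boche and A.~Winter. Deterministic
identification for Bernoulli channels and related channels with continuous input.
arXiv:2605.05168, 2026.
\bibitem{DKT} C.~Daskalakis, G.~Kamath and C.~Tzamos. On the structure, covering, and
learning of Poisson multinomial distributions. \emph{Proc. FOCS}, 2015.
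\bibitem{DP} C.~Daskalakis and C.~Papadimitriou. Sparse covers for sums of indicators.
\emph{Probab. Theory Related Fields} 162 (2015), 679--705.
\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.
\bibitem{ES} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann.
Statist.} 9 (1981), 586--596.
\bibitem{HB} J.~E.~W. Huffmann and H.~Boche. Deterministic identification over
additive Gaussian channels. arXiv:2608.27243, 2026.
\bibitem{jamali} V.~Jamali, A.~Ahmadzadeh, W.~Wicke, A.~Noel and R.~Schober. Channel
modeling for diffusive molecular communication: a tutorial review. \emph{Proc. IEEE}
107 (2019), 1256--1301.
\bibitem{IG} M.~J. Salariseddigh and C.~Deppe. Identification for inverse Gaussian
channels. arXiv:2605.06103, 2026.
\bibitem{ISI} M.~J. Salariseddigh, V.~Jamali, U.~Pereg, H.~Boche, C.~Deppe and
R.~Schober. Deterministic identification for MC ISI-Poisson channel.
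arXiv:2211.11024, 2022.
\bibitem{DTPC} M.~J. Salariseddigh, V.~Jamali, U.~Pereg, H.~Boche, C.~Deppe and
R.~Schober. Deterministic identification for molecular communications over the Poisson
channel. \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.}, 2023. arXiv:2203.02784.
\bibitem{YC} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth
Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.
\bibitem{source} Y.~Zhao, L.~Miszewski, C.~Deppe and M.~Pierobon. Identification for
molecular communication based on diffusion channel with Poisson reception process.
arXiv:2506.14360, 2025.
\end{thebibliography}

\end{document}
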